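# Clustering on the Subject Is Not Enough: Worst-Case Coverage of Fixed-Weight Intervals in Sequential Trial Emulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential trial emulation (STE) stacks nested trials and corrects artificial censoring with estimated weights. The usual variance estimator clusters on the subject and treats the weights as fixed, and it is commonly regarded as conservative. Karim (2026) proved it consistent for the fixed-weight linearisation of the additive-hazards estimator and left the sign of the omitted term open. We determine the worst case.

With $K\ge3$ visits, at any horizon beyond the first, the true asymptotic variance can exceed the clustered variance by an arbitrarily large factor. This happens with correct models, maximum-likelihood weights and no treatment effect. From the third horizon on, it can happen when every true stabilised weight equals one. Fixed-weight intervals and simultaneous bands can therefore have limiting coverage arbitrarily close to zero.

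If the outcome model also holds given the entire pre-trial history, the worst factor is finite. It is $1$ when the weight model counts each treatment decision once, and exactly $K^2/\{4(K-1)\}$ when that model is fitted to the stacked records. The extremal mechanisms use $O(K)$ covariates, rare high-leverage covariate values and some treatment probabilities near $0$ or $1$.

**Key words:** Additive hazards; Confidence bands; Estimated weights; Kantorovich inequality; Robust variance; Sequential trial emulation.

## 1 Introduction

**Background and motivation.** STE opens a trial at every visit, censors subjects who leave their assigned strategy, and pools the weighted trials (Gran et al., 2010; Danaei et al., 2013; Keogh et al., 2023). Inference must deal with both the reuse of subjects and the estimation of weights. Clustering handles the first.

The second is often ignored on the strength of a classical result: estimating a correct weight model by maximum likelihood cannot increase the asymptotic variance (Robins et al., 1994; Henmi and Eguchi, 2004; Shu et al., 2021; Lok, 2021). Limozin et al. (2025) describe the fixed-weight sandwich in STE as conservative, and the `TrialEmulation` package uses it (Su et al., 2024).

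**The open problem.** For additive hazards, Karim (2026) proves that the clustered variance and the multiplier bootstrap are valid for the linearisation with fixed weights. That paper derives the weight-estimation correction, finds it small in simulation, and recommends the fixed-weight methods for absorbing treatments. It does not determine the sign of the correction or bound its size. Can its guarantees be extended to the estimator actually computed, at least conservatively or up to a constant?

**Contributions.** We answer this in three parts.

**An impossibility result.** Under that paper's modelling assumptions no constant suffices, for any $K\ge3$ and any horizon $\tau\ge2$ (Proposition 2). Remaining untreated keeps a subject uncensored in earlier trials and also keeps that subject eligible for later ones. Estimated weights remove chance imbalance from the earlier trials only. If the two imbalances had been offsetting each other, removing one raises the variance.

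**A sharp bound.** This source of error disappears if the outcome model holds given the whole pre-trial history. A second source remains when the weight model is fitted to stacked records, where late decisions appear more often than early ones. Its worst-case factor is exactly $K^2/\{4(K-1)\}$ (Proposition 3).

**An example beyond additive hazards.** With four visits, the failure is also unbounded for a saturated discrete-time model in a sequentially randomised cohort (Section 5).

**Related work.** The closest negative results concern point treatments. Reifeis and Hudgens (2022) show that the fixed-weight sandwich can be anticonservative for the effect in the treated. Morita et al. (2026) show this for Cox models with treated-population and overlap weights. In those settings the propensity score defines the target population. Here the weights are ordinary censoring weights, and the mechanisms of Proposition 2 have zero effect in every population.

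It is known that parameters conditioning on only part of the history can depend on the treatment mechanism (Neugebauer et al., 2007; Guo et al., 2021). Our first construction exploits this dependence. Corrected variances are given by Karim (2026) for STE and by Overgaard and Pedersen (2026) for clone-censor-weight analyses, and we claim no novelty for the two-step expansion in Proposition 1. The constant in Proposition 3 is Kantorovich's, familiar from the inefficiency of least squares (Bloomfield and Watson, 1975). Our contribution there is to show that it governs STE and is approached within the pooled additive model.

**Roadmap.** Section 2 defines the procedures and Section 3 states the theory. Section 4 gives coverage values, Section 5 the discrete-time example, and Section 6 the discussion. Proofs are in Appendices A–C.

## 2 Methods

### 2.1 Setting, estimator and estimands

Fix $K\ge3$. At visits $k=0,\dots,K-1$ we observe covariates $L_k$ and then an absorbing binary treatment $A_k$, with $A_{-1}=0$. The event time $T$ is censored at $K$. Put

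$$e_k=1\{T>k,\ A_{k-1}=0\},\qquad Z_k=(1,L_k),\qquad X_k=(A_k,Z_k).$$

A subject with $e_k=1$ initiates treatment with probability $\pi_k=1-q_k$ given the past.

Trial $m$ enrols the subjects with $e_m=1$. Its counting and at-risk processes, in time since visit $m$, are $N_m$ and $Y_m$. Controls are censored when they initiate. Treated records have weight $w_m=1$, and controls have weight

$$w_m(t)=\prod_{i=1}^{j}\frac{\nu_i(L_m)}{q_{m+i}},\qquad j<t\le j+1,$$

where $\nu_i$ is the stabilising numerator. With $\mathbb P_n$ the average over subjects, the weighted Aalen estimator is

$$\hat B(t)=\int_0^tD_n(s)^{-1}\,\mathbb P_n\sum_m\hat w_mX_m\,dN_m(s),\qquad D_n=\mathbb P_n\sum_m\hat w_mY_mX_mX_m^\top .$$

**Target estimands.** We keep the labels of Karim (2026).

*(E1) The constant hazard difference.* We consider it only when the true treatment coefficient is constant. The other coefficients may vary with time (McKeague and Sasieni, 1994). The estimator is $\int_0^Kv_n\,d\hat B_A/\int_0^Kv_n\,dt$, where $v_n=1/(D_n^{-1})_{AA}$. For E1 we set $\tau=K$.

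*(E2) The marginal risk difference* at an integer horizon $\tau\le K$:

$$\mathrm{MRD}_n(\tau)=\mathbb P_n\big[e^{-B(\tau)^\top(0,Z_0)}-e^{-B(\tau)^\top(1,Z_0)}\big].$$

It is estimated by substituting $\hat B$. As in that paper's Proposition 1, the target uses the observed standardisation population. In our additive-hazards constructions both it and the population risk difference are zero.

### 2.2 Weight fits and confidence intervals

The denominator model is $q_k=\operatorname{expit}(\theta^\top Z_k)$. It is fitted by solving $\mathbb P_nS^c=0$, where

$$S_k=e_k(\pi_k-A_k)Z_k,\qquad S^c=\sum_kc_kS_k.$$

We study two fits, both allowed by condition (C2) of Karim (2026).

- The **single-count fit** has $c_k=1$ for $k\ge1$ and $c_0\in\{0,1\}$. It is maximum likelihood after duplicates are removed, as in Su et al. (2024).
- The **stacked fit** has $c_k=k$. It results from pooling the control records of all trials, since a decision at visit $k$ appears in trials $0,\dots,k-1$.

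The *fixed-weight* methods are the subject-clustered Wald interval, the multiplier interval and the sup-$t$ band, all computed as if the weights were known. Karim (2026) calls this Approach-1. We let the number of multiplier draws tend to infinity.

## 3 Asymptotic Theory

**Standing assumptions (A1)–(A4).**

- **(A1)** Subjects are i.i.d. with bounded covariates. Consistency and sequential exchangeability hold.
- **(A2)** The denominator model is correct at every visit, and $J=\sum_kc_kE(S_kS_k^\top)$ is nonsingular. The numerator is a smooth positive parametric model, estimated at rate $n^{-1/2}$ about its limit.
- **(A3)** Given $e_m=1$ and $L_m$, the counterfactual hazard under sustained treatment $a$ is $b(t)^\top(a,Z_m)$. The function $b=B'$ is bounded and the same for all $m$.
- **(A4)** The limit $d(t)$ of $D_n(t)$ has smallest eigenvalue bounded away from zero on $(0,K]$. The fixed-weight limiting covariance is nonsingular, jointly over horizons for E2.

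These are the conditions of Karim (2026), specialised to bounded covariates and hazards. We allow $d$ to jump at integer times, as it does when a trial reaches the administrative horizon.

Write $dM_m=dN_m-Y_mb^\top X_m\,dt$. Inverse probability weighting turns (A1)–(A3) into

$$E\int\varphi(t,X_m)\,w_m\,dM_m=0\qquad\text{for every bounded }\varphi. \tag{1}$$

**History condition (H).** The hazard in (A3) remains correct given the entire observed history through $L_m$.

Under (H), the function $\varphi$ in (1) may depend on that history. This is stronger than (A3). An unmeasured frailty will generally violate it, because earlier covariates then carry information about prognosis.

**Population contributions.** Let $\iota_A$ be the unit vector for the treatment coordinate, $v=1/(d^{-1})_{AA}$, and $g$ the gradient of the population risk difference in $B(\tau)$. Set

$$h(t)=\frac{v(t)\,d(t)^{-1}\iota_A}{\int_0^Kv}\quad\text{(E1)},\qquad h(t)=1\{t\le\tau\}\,d(t)^{-1}g\quad\text{(E2)}.$$

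Define

$$\Psi_m=\int h^\top X_m\,w_m\,dM_m,\qquad \Psi=\sum_m\Psi_m,$$

$$G=\sum_{m<k}E(\Psi_mS_k),\qquad \Phi=\Psi-G^\top J^{-1}S^c.$$

We compare the clustered variance $V=E\Psi^2$ with the true variance $W=E\Phi^2$.

**Proposition 1 (The two variances).** *Under (A1)–(A4), the estimation error is $\mathbb P_n\Phi+o_p(n^{-1/2})$, and $n$ times the fixed-weight clustered variance estimate converges in probability to $V$. The Wald interval therefore has limiting coverage*

$$\Pr\big\{|N(0,1)|\le z_{1-\alpha/2}\sqrt{V/W}\big\}. \tag{2}$$

*At $\tau=1$, $W=V$. For the single-count fit,*

$$W=V-(G+H)^\top J^{-1}(G+H)+H^\top J^{-1}H,\qquad H=\sum_{k<m}c_kE(\Psi_mS_k). \tag{3}$$

The classical result is the case $H=0$. The vector $H$ is the covariance between each trial and the treatment decisions that made its subjects eligible. Assumption (A3) does not force it to vanish.

**Proposition 2 (No coverage guarantee under correct specification).** *Let $K\ge3$. Take either weight fit, and take E1 or E2 with $2\le\tau\le K$. For every $C<\infty$ and $\eta\in(0,1/2]$ there is a mechanism satisfying (A1)–(A4) with $W>CV$ in which:*

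1. *the covariates take finitely many values and the numerator model is correct;*
2. *treatment affects nobody's covariates or event time;*
3. *every initiation probability is at most $\eta$.*

*For E1, and for E2 with $\tau\ge3$, all true stabilised weights can also be taken equal to one. The limiting coverage of each fixed-weight interval, and of the E2 band, thus has infimum zero.*

**Proposition 3 (Sharp bounds under the history condition).** *Under (A1)–(A4) and (H),*

$$W\le V\quad\text{for the single-count fit},\qquad W\le\frac{K^2}{4(K-1)}\,V\quad\text{for the stacked fit}.$$

*For every $K\ge3$, and for E1 or E2 with $2\le\tau\le K$, neither constant can be reduced, and the infimum of $W/V$ is zero for both fits. These extremes are approached by mechanisms with no treatment effect and all true stabilised weights equal to one.*

**Remark (stabilisation does not control the correction).** When the true weights equal one, the fitted weights converge uniformly to one and the effective sample size tends to 100%. Moreover, $V$ is then the variance of the unweighted estimator, which is consistent. Proposition 2 shows that fitting a correct weight model by maximum likelihood can multiply this variance by an arbitrarily large factor. Proposition 3 shows that it can also remove almost all of it.

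## 4 Results

**Overview.** Table 1 collects the worst cases. Every number below is an evaluation of a proved limit; no simulation is involved.

*Table 1. Supremum of $W/V$ for $K\ge3$ and $\tau\ge2$. The infimum is zero in every cell.*

| Weight fit | (A1)–(A4) | (A1)–(A4) and (H) |
|---|---|---|
| Single-count | $\infty$ | $1$ |
| Stacked | $\infty$ | $K^2/\{4(K-1)\}$ |

**Without the history condition.** For $\tau\ge3$, the construction contains a subgroup that initiates with probability $\eta$ at visit 1 and $\delta$ at other visits. For either fit, its variance ratio approaches

$$1+\frac{\eta(1-\eta)(1-\delta)(1-\delta^2)}{\delta\{1+(1-\delta)(1-\eta)\}}. \tag{4}$$

**With the history condition.** The worst case for the stacked fit grows like $K/4$. Table 2 converts both results to coverage using (2).

*Table 2. Limiting coverage of nominal 95% fixed-weight intervals.*

| Setting | $W/V$ | Coverage |
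|---|---|---|
| Equation (4), $\eta=0.5$, $\delta=0.5$ | 1.15 | 0.93 |
| Equation (4), $\eta=0.5$, $\delta=0.1$ | 2.54 | 0.78 |
| Equation (4), $\eta=0.5$, $\delta=0.01$ | 17.55 | 0.36 |
| Worst case under (H), stacked, $K=5$ | 1.56 | 0.88 |
| Worst case under (H), stacked, $K=12$ | 3.27 | 0.72 |
| Worst case under (H), stacked, $K=26$ | 6.76 | 0.55 |

## 5 Application: a Sequentially Randomised Cohort

The proof of Proposition 2 uses linear extrapolation to rare covariate values. The following constructed example involves no extrapolation.

Take $K=4$, $\tau=2$ and a categorical covariate. Estimate a separate discrete hazard for each follow-up interval, arm and trial-baseline state by a weighted proportion, pooling over origins. This is the saturated pooled-logistic fit, with fitted risks of 0 and 1 allowed, and numerators cancel from it. Let the denominator model be saturated in the current state. The target is again standardised to the observed visit-0 population.

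Treatment is randomised with probability $\pi$ at visit 2 and $\delta$ at the other visits. Treated subjects have no events. While untreated, the main cohort, of mass $1-2\varepsilon$, evolves as follows.

- Everyone starts in one state and survives to time 2.
- At visit 1, half enter state $a$. The others pass through separate states and never have an event.
- At visit 2, a fraction $p$ of those from $a$ enter a marked state and survive to time 3. The rest from $a$ enter another state and die in $(2,3]$.
- At visit 3, all survivors enter state $b$. Exactly those previously marked die in $(3,4]$.

Two further groups, each of mass $\varepsilon$, start in $a$ and $b$ at visit 0. Their untreated hazards in the first two intervals are $(0,1-p)$ and $(p/(1+p),0)$, and they continue through states of their own. Every state other than $a$ and $b$ belongs to one visit, so the pooled model is correct.

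Only the estimated control survival probabilities in $a$ and $b$ contribute error, each with limiting coefficient $\varepsilon$. Let $R$ indicate marking, let $P_a=(1-\delta)^2/2$, and put

$$U_2=\frac{1-A_2}{1-\pi},\qquad U_3=\frac{1-A_3}{1-\delta}.$$

As $\varepsilon\to0$, the known-weight influence function divided by $\varepsilon$ converges in $L^2$ to the following main-cohort quantity:

$$\frac{1\{\text{control in }a\}\,U_2\,(R-p)}{P_a}-\frac{1\{\text{control in }b\}\,\{R-p/(1+p)\}}{P_a(1-\pi)(1-\delta)(1+p)}.$$

Estimated weights restore the pre-censoring count in each visit-2 state exactly. They therefore replace $U_2$ by $1$ in the first term.

Now let $p\to0$. Unmarked subjects contribute $O(p^2)$ to each variance, while marked subjects contribute order $p$. A marked subject eligible at visit 2 contributes $(U_2-U_2U_3)/P_a$ with known weights and $(1-U_2U_3)/P_a$ with estimated weights. Hence

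$$\frac WV\longrightarrow\frac{E(1-U_2U_3)^2}{E(U_2-U_2U_3)^2}=\frac{1-(1-\pi)(1-\delta)}{\delta}=1+\frac{\pi(1-\delta)}{\delta}.$$

A fair coin at every visit gives ratio $3/2$ and coverage $0.89$. The ratio is unbounded as $\delta\to0$.

The cancellation is visible here. With known weights, a chance excess of untreated marked subjects raises estimated survival in $a$ and lowers it in $b$. Estimated weights correct the first error and leave the second.

## 6 Discussion

### 6.1 Summary of findings

The propositions of Karim (2026) concern the fixed-weight linearisation, and our results do not contradict them. They show that, for $K\ge3$ and $\tau\ge2$, this restriction cannot be removed under the same assumptions, even after inflating the standard error by a constant depending on $K$. Condition (H) together with a single-count fit restores conservativeness. Neither is sufficient alone.

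### 6.2 Practical guidance for analysts

1. Include weight estimation in the variance. The Approach-2 correction of Karim (2026) does this without refitting.
2. Obtain the correction by differentiating through the weights. For the single-count fit, projecting $\Psi$ off the treatment score understates $W$ by $H^\top J^{-1}H$, by (3).
3. If a fixed-weight interval is used, remove duplicate decisions before fitting the weights and consider whether (H) is plausible.
4. Do not take weights near one as evidence that the correction is small.

### 6.3 Limitations

Our results are asymptotic worst cases. Each additive-hazards mechanism has bounded covariates and strict positivity, but these bounds are not uniform along the extremal sequences. The constructions use up to $5K+2$ covariates.

We do not claim that large corrections are common. Karim (2026) measured small ones, so our results do not explain the residual under-coverage in that paper's simulations. For E1 we have not treated a time-varying true effect.

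### 6.4 Extensions

We have not determined the worst case when treatment probabilities are confined to a fixed interval $[\delta,1-\delta]$, or when a separate weight model is fitted in each trial.

### 6.5 Conclusion

Clustering on the subject accounts for reuse across trials. A coverage guarantee under the usual STE assumptions also requires accounting for the estimation of the weights.

## Appendix A. Linearisation and upper bounds

Throughout, $\|\cdot\|$ applied to a random variable is its $L^2$ norm. The scores $S_k$ are martingale differences and hence mutually orthogonal.

**Proof of Proposition 1.** Let $\vartheta$ collect the parameters of both weight models, with limit $\vartheta_0$, and put

$$U_n(t;\vartheta)=\mathbb P_n\sum_m\int_0^tw_m(s;\vartheta)X_m\,dM_m(s).$$

The summands of $U_n$ and $D_n$, and their first two $\vartheta$-derivatives, are uniformly bounded and have uniformly bounded variation in $t$ near $\vartheta_0$. Bounded monotone processes satisfy the uniform central limit theorem (van der Vaart and Wellner, 1996, Section 2.11), and so do their differences.

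It follows that $D_n\to d$ uniformly in probability. With probability tending to one, $\hat B-B=\int D_n^{-1}dU_n(\cdot;\hat\vartheta)$. Using the mean value theorem for E2, either estimation error equals $\int h_n^\top dU_n(\cdot;\hat\vartheta)$. Here $h_n\to h$ uniformly in probability, and $h_n$ has total variation $O_p(1)$.

Taylor expansion gives, uniformly in $t$,

$$U_n(t;\hat\vartheta)=U_n(t;\vartheta_0)+E\{\partial_\vartheta U_n(t;\vartheta_0)\}(\hat\vartheta-\vartheta_0)+o_p(n^{-1/2}).$$

The first term is centred, by (1). Since hazards are bounded, $\sqrt n\,U_n(\cdot;\hat\vartheta)$ is bounded in probability and asymptotically equicontinuous. Approximate it by a step function on a fixed fine grid and integrate the remainder by parts. This shows that replacing $h_n$ by $h$ costs $o_p(n^{-1/2})$.

It remains to compute the derivative. The numerator derivative of $\log w_m$ is a function of $(t,X_m)$, so it contributes zero by (1). For a record at risk in $(j,j+1]$,

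$$\partial_\theta\log w_m=-\sum_{k=m+1}^{m+j}S_k.$$

The part of $\Psi_m$ from this interval is determined before $A_k$ when $k>m+j$, and is therefore orthogonal to those $S_k$. So the expected $\theta$-derivative of $\Psi$ is $-G$. The usual logistic expansion $\hat\theta-\theta=J^{-1}\mathbb P_nS^c+o_p(n^{-1/2})$ now gives the influence function $\Phi$.

The clustered variance estimate is $n^{-1}\mathbb P_n\hat\Psi^2$, where $\hat\Psi$ uses estimates of $h$, $w$ and $B$. These estimates converge uniformly and have variation $O_p(1)$. Integration by parts gives $\max_i|\hat\Psi_i-\Psi_i|=o_p(1)$, so $\mathbb P_n\hat\Psi^2\to V$ and (2) follows.

At $\tau=1$, $\Psi_m$ is determined before $A_{m+1}$, so $G=0$. For the single-count fit, $E(S^cS^{c\top})=J$. Also $E(\Psi_mS_m)=0$ by (1), so $E(\Psi S^c)=G+H$. Expanding $E\Phi^2$ gives (3). ∎

**Proof of the inequalities in Proposition 3.** Let $S=\sum_{k:c_k>0}S_k$ and $r=\max_kc_k$. The positive $c_k$ lie in $[1,r]$.

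Under (H), $E(\Psi_mS_k)=0$ for $k\le m$, so $E(\Psi S)=G$. Since $E(S^cS^\top)=J$, we obtain $E(\Phi S)=0$.

Put $a=J^{-1}G$, $y=\|a^\top S^c\|$, $t=2r/(r+1)$ and $\varrho=(r-1)/(r+1)$. Then $|c-t|\le\varrho c$ for $c\in[1,r]$. Orthogonality of the $S_k$ gives

$$|E(\Phi\,a^\top S^c)|=|E\{\Phi\,a^\top(S^c-tS)\}|\le\varrho y\sqrt W.$$

Therefore

$$V=\|\Phi+a^\top S^c\|^2\ge W-2\varrho y\sqrt W+y^2\ge(1-\varrho^2)W=\frac{4r}{(r+1)^2}\,W.$$

Take $r=1$ for the single-count fit and $r=K-1$ for the stacked fit. ∎

## Appendix B. An embedding lemma

An example must have an additive hazard common to all origins. Moreover, the coefficient $h^\top X_m$ of each residual is determined by the mechanism and cannot simply be chosen. The lemma below deals with both constraints.

**Templates.** A *template* consists of the following.

- Disjoint finite sets of states, one set for each visit.
- A law for the states $s_0,s_1,\dots$ and $T$, unaffected by treatment. Survivors draw $s_k$ given their earlier states. The hazard on $(k,k+1]$ is a constant depending on $s_0,\dots,s_k$.
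- For each state $s$, an initiation probability $\pi(s)\in(0,1)$, a mark $f(s)\in\{0,1\}$, and real *loadings* $x_0(s),\dots,x_{K-1}(s)$. We require $x_j(s)=0$ if $j\ge\tau$ or $f(s)=1$.

A template is *Markov* if its hazards and transitions depend only on the current state.

For a visit-$m$ state $s$, let $\lambda_s(t)$ be the hazard of $T-m$ given $s_m=s$ and $e_m=1$, extended by zero to $(0,K]$. This function is bounded. Use the correct numerator $\nu_i(s)=\Pr(A_{m+i}=0\mid s_m=s,\ e_{m+i}=1)$, and define

$$\psi_m=\sum_jx_j(s_m)\int_j^{j+1}w_m\,(dN_m-Y_m\lambda_{s_m}dt),\qquad \xi_k=e_kf(s_k)\{\pi(s_k)-A_k\},$$

$$\psi=\sum_m\psi_m,\qquad G^*=\sum_{m<k}E(\psi_m\xi_k),\qquad J^*=\sum_kc_kE\xi_k^2,$$

$$\phi=\psi-\frac{G^*}{J^*}\sum_kc_k\xi_k,\qquad V^*=E\psi^2,\qquad W^*=E\phi^2.$$

**Lemma.** *Take a template with $V^*,J^*>0$ and a nonempty open interval $I\subset(0,1)$. There are mechanisms satisfying (A1)–(A4), with finitely many covariate values, a correct numerator and no treatment effect, for which $W/V$ is arbitrarily close to $W^*/V^*$. Each initiation probability lies in $I$ or occurs in the template. Each true weight equals one or occurs in the template. If the template is Markov, (H) holds.*

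**Proof.**

*Step 1: the mechanism.* Put $a_j(\pi)=\pi/\{\pi+(1-\pi)^{j+1}\}$. The functions

$$1,\quad\operatorname{logit}(1-\pi),\quad a_0(\pi),\ \dots,\ a_{K-1}(\pi)$$

are linearly independent. Indeed, as $\pi\to1$ the logit is unbounded and $1-a_j\sim(1-\pi)^{j+1}$. Being analytic, they are also independent on $I$. Choose $K+2$ points of $I$ at which their evaluation matrix is nonsingular.

Cut every $\lambda_s$ into unit intervals and translate the pieces to $(0,1]$. Let $\mathcal R$ be the finite set of these pieces together with zero. Identify $(\operatorname{span}\mathcal R)^K$ with a space of functions on $(0,K]$ by concatenation. The covariate will be

$$L=(z,u,F,\lambda)\in\mathbb R\times\mathbb R^K\times\mathbb R\times(\operatorname{span}\mathcal R)^K,$$

and an eligible subject remains untreated with probability $\operatorname{expit}(z)$. We mix three populations, generating covariates and $T$ without reference to treatment.

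*The bulk* has mass $1-\varepsilon-\varepsilon^2$. A subject draws $\pi$ uniformly from the chosen points and has no event. The covariates are constant in time:

$$z=\operatorname{logit}(1-\pi),\qquad u_j=a_j(\pi),\qquad F=0,\qquad\lambda=0.$$

In follow-up interval $(j,j+1]$, the treated and control risk masses in stratum $\pi$ are in the ratio $\pi:(1-\pi)^{j+1}$. The regression of $A$ on $L$ in the bulk risk set is thus exactly $u_j$. Let $v_j>0$ be the integral of $(A-u_j)^2$ over that risk set, per bulk subject. Put $\chi_j=1/v_j$ for E2 and $\chi_j=1/\sum_iv_i$ for E1.

*The template population* has mass $\varepsilon$. A subject follows the template and draws an independent fair sign $\sigma$. Give the states distinct labels $\ell(s)\ge2$ and fix a large $\omega$. In state $s$,

$$z=\operatorname{logit}\{1-\pi(s)\},\qquad u_j=\ell(s)-\frac{\omega\sigma x_j(s)}{\chi_j},\qquad F=\sigma f(s),\qquad\lambda=\lambda_s.$$

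*The padding* has mass $\varepsilon^2$. Here $z$ is one fixed bulk value, $u=0$, and $F$ is a fair sign. Independently draw $\lambda^{(0)},\dots,\lambda^{(2K-2)}$ uniformly from $\mathcal R$. The hazard on $(k,k+1]$ is the translate of $\lambda^{(k)}$, and the covariate $\lambda$ at visit $k$ is $(\lambda^{(k)},\dots,\lambda^{(k+K-1)})$.

In all three populations, the hazard at follow-up time $t$ given the trial-baseline covariate is $\lambda(t)$. Evaluation at $t$ is linear in $\lambda$, so (A3) holds with zero treatment coefficient. For a Markov template, (H) holds as well.

For large $\omega$, the covariate identifies the population and the template state. Estimate the numerator by the adherence proportion in each cell $(i,L_m)$. This model is correct. The true weights are one in the bulk and padding, and are the template's weights otherwise.

A linear form in $X$ that vanishes on the bulk has zero coefficients on $(A,1,z,u)$. If it also vanishes on the padding, it is zero. Each covariate-and-arm cell of trial 0 has risk mass bounded below on $(0,K]$, so $d(t)$ is uniformly nonsingular. The same argument at visit 1 shows that $J$ is nonsingular.

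Below, $\varepsilon\to0$ with $\omega$ fixed. The constants $C_i$ depend on neither $\varepsilon$ nor $\omega$. Template quantities, including $\ell$, are set to zero outside the template population.

*Step 2: the fixed-weight contributions.* With no treatment effect, $g=\Pr(T>\tau)\,\iota_A$. Partitioned regression therefore gives, for $t\le\tau$,

$$h(t)^\top X=\chi(t)\,\tilde A_t,$$

where $\tilde A_t$ is the residual from the weighted regression of $A$ on $Z$ in the risk set. Here $\chi(t)=\Pr(T>\tau)/v(t)$ for E2 and $\chi(t)=1/\int v$ for E1.

Write the weighted risk measure at $t\in(j,j+1]$ as $(1-\varepsilon-\varepsilon^2)\mu^0+\varepsilon\mu^1+\varepsilon^2\mu^2$, and write

$$\tilde A_t=A-u_j-\beta^\top(1,z,u)-\gamma^\top(F,\lambda).$$

Comparing the least-squares solution with $\beta=\gamma=0$ gives

$$(1-\varepsilon-\varepsilon^2)\big\{v_j+\|\beta^\top(1,z,u)\|_{\mu^0}^2\big\}\le v(t)\le v_j+O(\varepsilon).$$

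Thus $\beta\to0$, $v(t)\to v_j$ and $\chi(t)\to\chi_j$, uniformly in $t$.

The coordinates $(F,\lambda)$ vanish in the bulk. Hence $\gamma^\top(F,\lambda)$ is the projection of $A-u_j-\beta^\top(1,z,u)$ onto their span in $L^2(\mu^1+\varepsilon\mu^2)$. Call this projection $\Pi$.

Put $y=\omega\sigma x_j/\chi_j$, so that $A-u_j=y+A-\ell$ outside the bulk. The variable $y$ is orthogonal to $F$ because $fx_j=0$. It is orthogonal to $\lambda$ because $\sigma$ is an independent fair sign. So $\Pi y=0$, and outside the bulk

$$\tilde A_t-y=(\mathrm{Id}-\Pi)\{A-\ell-\beta^\top(1,z,u)\}.$$

The norm of the right side in $L^2(\mu^1+\varepsilon\mu^2)$ is at most $C_1+o(1)$.

Bounded hazards and weights give $E(\int\varphi\,w_m\,dM_m)^2\le C_2\,E\int\varphi^2w_mY_m\,dt$ for every bounded $\varphi(t,X_m)$. Since $M_m=0$ in the bulk, we conclude that

$$\|\Psi_m-\omega\sigma\psi_m\|\le\sqrt\varepsilon\,\{C_3+o(1)\}. \tag{5}$$

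*Step 3: the weight correction.* For every vector $\Delta$,

$$\|\Delta^\top J^{-1}S^c\|^2\le K\,\Delta^\top J^{-1}\Delta. \tag{6}$$

For arbitrary square-integrable $Q_m$, the vector $\Delta=\sum_{m<k}E(Q_mS_k)$ satisfies

$$\Delta^\top J^{-1}\Delta\le\Big(\sum_m\|Q_m\|\Big)^2.$$

This follows from Cauchy–Schwarz and the bound $\|\sum_{k>m}a^\top S_k\|^2\le a^\top Ja$, valid for every $a$. By (5), replacing $G$ with

$$\tilde G=\sum_{m<k}E(\omega\sigma\psi_mS_k)$$

therefore changes the correction by at most $\sqrt\varepsilon\{C_4+o(1)\}$ in norm.

Let $a=(\omega G^*/J^*)\iota_F$, where $\iota_F$ selects the coordinate $F$, and put $\Delta=\tilde G-Ja$. The bulk contributes nothing to $\Delta$, and the padding contributes $O(\varepsilon^2)$. The template population contributes:

- zero to the $F$ coordinate, by the choice of $a$;
- zero to the $\lambda$ coordinates, by symmetry in $\sigma$;
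- $O(\varepsilon)$ to the coordinates $(1,z,u)$.

The bulk information is positive definite on $(1,z,u)$, and the bulk and padding informations sum to a positive definite matrix. Hence $J\succeq c\operatorname{diag}(\mathrm{Id},\varepsilon^2\mathrm{Id})$ for some $c>0$, with blocks $(1,z,u)$ and $(F,\lambda)$. It follows that $\Delta^\top J^{-1}\Delta=O(\varepsilon^2)$.

By (6), $\tilde G^\top J^{-1}S^c$ is within $O(\varepsilon)$ of $a^\top S^c$ in norm. The latter equals $\omega\sigma(G^*/J^*)\sum_kc_k\xi_k$, apart from a padding term of norm $O(\varepsilon)$. Combining this with (5),

$$\|\Psi-\omega\sigma\psi\|+\|\Phi-\omega\sigma\phi\|\le\sqrt\varepsilon\,\{C_5+o(1)\}.$$

The two approximating variables have squared norms $\varepsilon\omega^2V^*$ and $\varepsilon\omega^2W^*$. Choosing $\omega$ large and then $\varepsilon$ small makes $W/V$ as close to $W^*/V^*$ as desired.

*Step 4: nondegeneracy across horizons.* Fix these $\omega$ and $\varepsilon$, and add an independent constant hazard $\zeta>0$ for everyone. This changes only the intercept in (A3). It preserves the weights, and preserves (H) where it held. Both $V$ and $W$ are continuous at $\zeta=0$, by dominated convergence.

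On bulk subjects treated at visit 0, the E2 contribution at horizon $\tau'$ is $\Pr(T>\tau')\int_0^{\tau'}(\tilde A_t/v)\,dM_0$. For small $\varepsilon$ and $\zeta$, $\tilde A_t$ is close to $1-u_j>0$. The martingale increments over the unit intervals are then orthogonal and have positive variances. So the covariance matrix across horizons is nonsingular, which completes (A4). ∎

## Appendix C. Proofs of the lower bounds

In each template, unspecified marks, loadings and hazards are zero, and unspecified initiation probabilities equal $\delta$. Unspecified transitions are deterministic.

Events are confined to a group of *active* subjects, of mass $p$. Whenever a state with nonzero loading contains inactive subjects, its cumulative hazard is $O(p)$. Inactive subjects thus contribute $O(p^2)$ to all second moments. After division by $p$, these moments converge as $p\to0$ to moments over active subjects, with the $O(p)$ compensators deleted.

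Each template also has a hazard $\rho$ on one interval. We let $\rho\to\infty$ after $p\to0$, so that subjects exposed to it die in that interval. Starred quantities below denote these rescaled limits. Their ratio $W^*/V^*$ is a limit of ratios for actual templates, to which the lemma applies. Note that $c_1=1$ for both fits.

### C.1 Proposition 2 for $\tau\ge3$

Use a single state at visit 0, with $x_2=1$. At visit 1, active subjects enter a state with $f=1$ and the others enter an unmarked state. Both states have initiation probability $\eta$. At visit 2 everyone enters a single state with $x_0=-1$. Active subjects have hazard $\rho$ on $(2,3]$.

Initiation probabilities depend only on the visit, so all stabilised weights equal one. On an active subject,

$$\psi_0=A_0+1\{A_2=0\},\qquad\psi_2=-1\{A_1=0\},\qquad\xi_1=(1-A_0)(\eta-A_1).$$

Consequently $\psi=A_0-1\{A_1=0,\ A_2=1\}$, and

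$$V^*=\delta\{1+(1-\delta)(1-\eta)\},\qquad J^*=(1-\delta)\eta(1-\eta),$$

$$G^*=(1-\delta)J^*,\qquad E(\psi\xi_1)=-\delta J^*.$$

It follows that

$$W^*=V^*+2\delta(1-\delta)J^*+(1-\delta)^2J^*=V^*+(1-\delta^2)J^*.$$

This gives (4), which diverges as $\delta\to0$. Apply the lemma with $\delta\le\eta$ and $I=(0,\eta)$. Since $\tau=K\ge3$ for E1, that estimand is covered too.

### C.2 Proposition 2 for $\tau=2$

Fix $\mu>0$ and put $\Lambda(t)=-\log\{(1+e^{-\mu t})/2\}$. Active subjects start in a state $o$ with $x_1(o)=1/\nu_1(o)$. At visit 1 they divide equally between two states:

- State $+$ has $f=1$, initiation probability $\eta$, and no hazard on $(1,2]$.
- State $-$ has $x_0=-1$ and hazard $\mu$ on $(1,2]$.

At visit 2, survivors move to states $+'$ and $-'$ respectively, with

$$x_0(+')=\frac{\Lambda(1)}{1-\eta},\qquad x_0(-')=\Lambda(1)-\mu.$$

They then have hazard $\rho$ on $(2,3]$. Inactive subjects have their own states at visits 0 and 1, and divide equally between $+'$ and $-'$.

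The cumulative hazard of $o$ over $(1,1+t]$ is $\Lambda(t)$. Letting $\delta\to0$ after the other two limits leaves four cases.

| Active subject | $\psi_0$ | $\psi_1$ | $\psi_2$ |
|---|---|---|---|
| State $+$, treated at visit 1 | $0$ | $0$ | $0$ |
| State $+$, untreated | $-\Lambda(1)/(1-\eta)$ | $0$ | $\Lambda(1)/(1-\eta)$ |
| State $-$, survives to time 2 | $-\Lambda(1)$ | $\mu$ | $\Lambda(1)-\mu$ |
| State $-$, dies at $1+t\le2$ | $1-\Lambda(t)$ | $\mu t-1$ | $0$ |

The first three rows sum to zero. The last has probability at most $\mu/2$, and its sum $\mu t-\Lambda(t)$ lies in $(0,\mu]$. Thus $0<V^*\le\mu^3/2$. Also,

$$G^*=-\tfrac12\eta\Lambda(1),\qquad J^*=\tfrac12\eta(1-\eta),\qquad E(\psi\xi_1)=0.$$

Therefore

$$\frac{W^*}{V^*}=1+\frac{G^{*2}}{J^*V^*}\ge1+\frac{\eta\,\Lambda(1)^2}{(1-\eta)\mu^3}.$$

Since $\Lambda(1)\sim\mu/2$, this diverges as $\mu\to0$. Apply the lemma with $I=(0,\eta)$.

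**Coverage.** The claim for the Wald interval follows from (2). Given the data, the scaled fixed-weight multiplier vector converges to a centred Gaussian vector with the fixed-weight covariance (Karim, 2026, Proposition 3). The multiplier interval therefore has the same limiting coverage as the Wald interval.

By the union bound, the limiting sup-$t$ critical value is at most $z_{1-\alpha/(2K)}$. A band that covers the whole curve must cover it at $\tau$. Its limiting coverage is thus at most

$$\Pr\big\{|N(0,1)|\le z_{1-\alpha/(2K)}\sqrt{V/W}\big\},$$

which tends to zero as $W/V\to\infty$. ∎

### C.3 Sharpness in Proposition 3

Use two branches, indexed by $k\in\{1,K-1\}$, with masses $i_k$ and separate states from visit 0 onwards. In branch $k$, the single state at visit $k-1$ has loading $x_1=y_k$. At visit $k$, a fraction $p$ enter a state with $f=1$ and hazard $\rho$ on $(k,k+1]$; these are the active subjects. The rest enter an unmarked state. Both visit-$k$ states have initiation probability $1-q$.

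This template is Markov. Its stabilised weights equal one, because branch and visit determine the initiation probability.

Let $\delta\to0$ after the other two limits. An active subject in branch $k$ then has $\psi=y_k(1-A_k)$ and $\xi_k=1-A_k-q$. With

$$\beta=\frac{G^*}{J^*}=\frac{\sum_ki_ky_k}{\sum_ki_kc_k},$$

we obtain

$$V^*=q\sum_ki_ky_k^2,\qquad W^*=\sum_ki_k\big\{q(1-q)(y_k-\beta c_k)^2+q^2y_k^2\big\}.$$

As $q\to0$,

$$\frac{W^*}{V^*}\longrightarrow\frac{\sum_ki_k(y_k-\beta c_k)^2}{\sum_ki_ky_k^2}.$$

Choosing $y_k=c_k$ gives $\beta=1$ and limit zero.

For the supremum, put $r=c_{K-1}$ and choose $i_1:i_{K-1}=r:1$, $y_1=1$ and $y_{K-1}=-1$. Then $\beta=(r-1)/(2r)$, and the limit is

$$\frac{1}{r+1}\left\{r\Big(\frac{r+1}{2r}\Big)^2+\Big(\frac{r+1}{2}\Big)^2\right\}=\frac{(r+1)^2}{4r}.$$

This equals $1$ for the single-count fit and $K^2/\{4(K-1)\}$ for the stacked fit. The lemma completes the proof. ∎
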